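# A fractional correlation inequality, up to absolute constants, for symmetric stable vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=(X_1,\dots,X_n)$ be a symmetric $q$-stable random vector, $0<q\le 2$. Let $c_S\ge 0$ be weights on the subsets of $\{1,\dots,n\}$ such that $\sum_{S\ni i}c_S\ge 1$ for every $i$. We prove that, for every $t>0$,
$$P\big(\max_{i\le n}|X_i|\le 2t\big)\ \ge\ \prod_S P\big(\max_{i\in S}|X_i|\le t\big)^{c_S\log 9}.$$
Thus, up to absolute constants, the Gaussian correlation inequality and its stable version extend from disjoint to overlapping blocks. A direct application of those inequalities gives an exponent of order $\log n$. The result follows from a comparison of all the partial maxima of $|X_1|,\dots,|X_n|$ with those of a single sequence of independent variables. We remove both constants for one-sided maxima of non-negatively correlated Gaussians, and for unconditional convex sets under product stable measures. Whether both can be removed in general is left open.

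## 1. Introduction

Let $X=(X_1,\dots,X_n)$ be a centered Gaussian vector whose index set is split into disjoint blocks $S$. If the covariances are non-negative, Slepian's Lemma [23] gives
$$P\big(\max_{i\le n}X_i\le t\big)\ge\prod_S P\big(\max_{i\in S}X_i\le t\big).$$
Koldobsky [12] considered the same question for absolute values, where it is equivalent to the Gaussian correlation problem. He proved a version for certain negative moments, valid for all symmetric $q$-stable vectors. The inequality for the probabilities of the absolute values is now known, with no sign condition. It is due to Royen [20] for $q=2$, and to Eskenazis, Nayar and Tkocz [10] for $q<2$.

For a non-degenerate Gaussian vector with covariance $C$, letting $t\to0$ in Royen's theorem gives Fischer's inequality $\det C\le\prod_S\det C_S$. For determinants, however, the blocks may overlap. Call non-negative weights $(c_S)$ a *fractional cover* if $\sum_{S\ni i}c_S\ge1$ for every $i$. When all these sums equal $1$, one has $\det C\le\prod_S(\det C_S)^{c_S}$. This generalizes Szász's inequality and is a case of Shearer's entropy inequality; see [6], [14]. Writing
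$$M_S=\max_{i\in S}|X_i|,\qquad M=\max_{i\le n}|X_i|,$$
one is led to ask whether every fractional cover satisfies
$$P(M\le t)\ge\prod_S P(M_S\le t)^{c_S}. \tag{1}$$
For a Gaussian measure $\gamma$ and symmetric convex sets, the first new case is
$$\gamma(K_1\cap K_2\cap K_3)^2\ge\gamma(K_1\cap K_2)\,\gamma(K_2\cap K_3)\,\gamma(K_1\cap K_3).$$

The usual proof of Shearer's inequality rests on submodularity, which fails for $S\mapsto-\log P(M_S\le t)$. One can instead round the fractional cover to an ordinary cover [7] and apply the correlation inequality. This multiplies the exponents in (1) by $1+\log n$. For convex sets $n$ is the number of slabs defining them, so it is unbounded even in a fixed dimension. Positive correlation alone cannot give a better order. Both obstructions are illustrated at the end of Section 2.

We show that the dependence on $n$ disappears after a small change of the level. For every symmetric $q$-stable vector, $0<q\le2$, every fractional cover, every $t>0$ and every $0<\varepsilon\le1$,
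$$P\big(M\le(1+\varepsilon)t\big)\ \ge\ \prod_S P(M_S\le t)^{c_S\log(9/\varepsilon)}. \tag{2}$$
To our knowledge this is new already for Gaussian vectors. We obtain it from a comparison with independent random variables.

**Theorem 1.** *Let $X$ be a symmetric $q$-stable vector in $\mathbb R^n$, $0<q\le2$. Let $0<\varepsilon\le1$ and $\kappa=\log(9/\varepsilon)$. There exist independent non-negative random variables $\xi_1,\dots,\xi_n$ such that, for every $t>0$ and every $S\subset\{1,\dots,n\}$,*
$$P(M_S\le t)\le P\big(\max_{i\in S}\xi_i\le t\big),\qquad P\big(M\le(1+\varepsilon)t\big)=P\big(\max_{i\le n}\xi_i\le t\big)^{\kappa}.$$

For $q<1$ the change of level in (2) can be dropped, with an exponent depending only on $q$ (Corollary 2). Using the recently proved logarithmic Brunn–Minkowski inequality [17], one can instead bring the exponent arbitrarily close to $1$, at the price of a larger change of level (Theorem 2). No other result here depends on [17].

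We have not proved (1) itself, and we know no counterexample. Inequality (2) is related to (1) much as the estimates with dilated sets in [22] and [13] are related to Royen's theorem.

The closest earlier result, and our main tool, is the following theorem of Milman, Nakamura and Tsuji [15], conjectured by Tehranchi [24]. For the standard Gaussian measure $\gamma$ and origin-symmetric convex sets $K,L\subset\mathbb R^N$,
$$\gamma(K)\,\gamma(L)\le\gamma(K\cap L)\,\gamma(K+L). \tag{3}$$
If (3) is used repeatedly in place of submodularity, the sets are dilated at every step. We avoid this by applying it separately to each block and each scale, and then adding the contributions of the blocks by convexity.

## 2. Probabilities of monotone events

We begin with two situations where the fractional inequality holds with no loss. The first one strengthens the consequence of Slepian's Lemma quoted above.

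We use the variational formula of Boué–Dupuis [4] and Borell [2]. If $B$ is a standard Brownian motion in $\mathbb R^N$ and $V$ is a Lipschitz function, then
$$-\log\mathbb E\,e^{-V(B_1)}=\inf_u\ \mathbb E\Big[V\Big(B_1+\int_0^1u_s\,ds\Big)+\frac12\int_0^1|u_s|^2ds\Big], \tag{4}$$
where $u$ runs over the progressively measurable square integrable processes. The method of combining several drifts in (4) comes from [2]; see also [9].

**Proposition 1.** *Let $X$ be a centered Gaussian vector with $\mathbb E X_iX_j\ge0$ for all $i,j$. Then, for every fractional cover and all real $t_1,\dots,t_n$,*
$$P(X_i\le t_i,\ i\le n)\ge\prod_S P(X_i\le t_i,\ i\in S)^{c_S}.$$

*Proof.* Moving weight from $S$ to $S\setminus\{i\}$ can only increase the right-hand side. So we may assume that $\sum_{S\ni i}c_S=1$ for every $i$. Write $X_i=\langle a_i,B_1\rangle$, where $\langle a_i,a_j\rangle\ge0$.

Given vectors $u^S\in\mathbb R^N$, put
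$$d_i=\sum_{S\ni i}c_S\langle a_i,u^S\rangle,\qquad R^2=\sum_Sc_S|u^S|^2.$$
We claim that some vector $u$ satisfies
$$|u|\le R,\qquad\langle a_i,u\rangle\le d_i\quad(i\le n). \tag{5}$$
If not, separation gives numbers $\lambda_i\ge0$ with $-\sum\lambda_id_i>R\,|\sum\lambda_ia_i|$. On the other hand, the Cauchy–Schwarz inequality gives
$$-\sum_i\lambda_id_i\le R\Big(\sum_Sc_S\Big|\sum_{i\in S}\lambda_ia_i\Big|^2\Big)^{1/2}\le R\,\Big|\sum_i\lambda_ia_i\Big|.$$
The last step uses $\lambda_i\lambda_j\langle a_i,a_j\rangle\ge0$ and $\sum_{S\ni i,j}c_S\le1$. This proves the claim. The solution of (5) of least norm is a Borel function of the vectors $u^S$.

Let $V_i(x)=L(\langle a_i,x\rangle-t_i)_+$ with $L>0$, and let $V_S=\sum_{i\in S}V_i$. Choose any admissible process $u^S$ for each $S$, and define $u_s$ from the vectors $u^S_s$ by (5). Since $V_i$ is a convex non-decreasing function of $\langle a_i,x\rangle$,
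$$V_i\Big(B_1+\int_0^1u\Big)\le\sum_{S\ni i}c_SV_i\Big(B_1+\int_0^1u^S\Big).$$
Sum over $i$, add the bound $\frac12\int|u|^2\le\frac12\sum c_S\int|u^S|^2$, take expectations, and minimize over the processes $u^S$. By (4),
$$-\log\mathbb E\,e^{-\sum_iV_i(B_1)}\le-\sum_Sc_S\log\mathbb E\,e^{-V_S(B_1)}.$$
Now let $L\to\infty$. $\square$

The second case rests on a functional inequality. Its proof combines the transport proof of the Prékopa–Leindler inequality with the passage to order statistics that appears in the Rinott–Saks theorem [19].

For $1\le k\le m$ and $x^1,\dots,x^m\in\mathbb R^N$, let $A(x^1,\dots,x^m)$ be the vector whose $j$-th coordinate is the average of the $k$ smallest numbers among $x_j^1,\dots,x_j^m$.

**Lemma 1.** *Let $\nu$ be a product of $N$ probability measures on $\mathbb R$ with log-concave densities. Let $h,f_1,\dots,f_m$ be bounded non-negative Borel functions on $\mathbb R^N$ such that*
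$$h\big(A(x^1,\dots,x^m)\big)^k\ge\prod_{r=1}^m f_r(x^r)$$
*for all $x^1,\dots,x^m$. Then $\big(\int h\,d\nu\big)^k\ge\prod_r\int f_r\,d\nu$.*

*Proof.* Let first $N=1$, and let $p$ be the density of $\nu$. We may assume that $I_r=\int f_r\,d\nu>0$ for every $r$. The quantile function $T_r:(0,1)\to\mathbb R$ of the density $f_rp/I_r$ satisfies
$$f_r(T_r)\,p(T_r)\,T_r'=I_r$$
almost everywhere.

Let $U_1\le\dots\le U_m$ be the pointwise rearrangement of $T_1,\dots,T_m$. These functions are non-decreasing. At a point where all the $T_r$ and $U_r$ are differentiable, the pairs $(U_r,U_r')$ are a permutation of the pairs $(T_r,T_r')$. Indeed, a single permutation orders the $T_r$ along some sequence converging to that point.

Put $J_r=p(U_r)U_r'$. Then
$$\int_0^1J_r\le1,\qquad\prod_rf_r(T_r)\prod_rJ_r=\prod_rI_r\quad\text{a.e.}$$
For $U=(U_1+\dots+U_k)/k$, log-concavity of $p$ and the arithmetic-geometric mean inequality give $p(U)U'\ge(J_1\cdots J_k)^{1/k}$. Therefore
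$$\int h\,d\nu\ge\int_0^1h(U)\,p(U)\,U'\ge\Big(\prod_rI_r\Big)^{1/k}\int_0^1\prod_{r>k}J_r^{-1/k}.$$
The last integrand is at least $1+\frac1k\sum_{r>k}(1-J_r)$, so its integral is at least $1$.

For $N>1$, apply the one-dimensional case in the last coordinate, with the other coordinates fixed. The functions obtained by integrating out the last coordinate then satisfy the hypothesis in $\mathbb R^{N-1}$, and we conclude by induction. $\square$

A set is *unconditional* if it is invariant under changes of signs of the coordinates.

**Proposition 2.** *Let $Z$ be a random vector in $\mathbb R^d$ with independent non-degenerate symmetric $q$-stable coordinates, $0<q\le2$. Let $K_1,\dots,K_n$ be closed unconditional convex sets. Then, for every fractional cover,*
$$P\Big(Z\in\bigcap_{i\le n}K_i\Big)\ge\prod_SP\Big(Z\in\bigcap_{i\in S}K_i\Big)^{c_S}.$$

*Proof.* By approximation from above we may assume that the weights are rational. The cover is then a list $S_1,\dots,S_m$ of sets of weight $1/k$, and each $i$ belongs to at least $k$ of them.

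First let $\nu$ be as in Lemma 1, and let $D_1,\dots,D_n\subset\mathbb R^N$ be closed convex sets that are decreasing in the coordinatewise order. Suppose that $x^r\in\bigcap_{i\in S_r}D_i$ for every $r$. For each $i$, some $k$ of these points lie in $D_i$, and so does their average. This average dominates $A(x^1,\dots,x^m)$, so the latter point lies in every $D_i$. Lemma 1 gives
$$\nu\Big(\bigcap_iD_i\Big)^k\ge\prod_r\nu\Big(\bigcap_{i\in S_r}D_i\Big). \tag{6}$$

For $q<2$, each $Z_j$ is distributed as a standard Gaussian $g_j$ times the square root of an independent positive $q/2$-stable variable. Hence $Z$ is the limit in distribution, as $L\to\infty$, of the vectors
$$Z^L_j=\alpha_j\Big(L^{-2/q}\sum_{l\le L}e^{2E_{jl}/q}\Big)^{1/2}g_j.$$
Here the $\alpha_j$ are positive constants, the $E_{jl}$ are standard exponential variables, and all the variables are independent. For $q=2$ take $Z_j^L=\alpha_jg_j$.

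The variables $E_{jl}$ and $\log|g_j|$ have log-concave densities, and $\log|Z_j^L|$ is a convex non-decreasing function of them. Each set $\{y:(e^{y_1},\dots,e^{y_d})\in K_i\}$ is convex and decreasing. So (6) applies to the events $\{Z^L\in K_i\}$. Since $Z$ has a density, boundaries of convex sets are null for its law, and we can let $L\to\infty$. $\square$

**Remarks.** (i) The function $S\mapsto-\log P(M_S\le t)$ need not be submodular. Take $X=(2g_1,\,2g_2,\,g_1+g_2,\,g_1-g_2)$, $S=\{1,3,4\}$ and $T=\{2,3,4\}$. The planar regions corresponding to $S$, $T$, $S\cap T$ and $S\cup T$ have areas $\frac32t^2$, $\frac32t^2$, $2t^2$ and $t^2$. So for small $t$,
$$P(M_{S\cap T}\le t)\,P(M_{S\cup T}\le t)<P(M_S\le t)\,P(M_T\le t).$$

(ii) Proposition 1 has no analog for $q<2$, even with constants. Let $Z_1,\dots,Z_{2d}$ be independent standard symmetric $q$-stable variables. For each of the $n=\binom{2d}{d}$ sets $e$ of size $d$, put $X_e=\sum_{j\in e}Z_j$. The families $S_j=\{e:j\in e\}$, with weights $1/d$, form a fractional cover.

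If $X_e\le-T$ for all $e$, then at least $d+1$ of the $Z_j$ are at most $-T/d$. As $T\to\infty$, this has probability $O(T^{-q(d+1)})$. On the other hand,
$$P(X_e\le-T,\ e\in S_j)\ge2^{1-2d}P(Z_j\le-T),$$
so the product over the cover is at least of order $T^{-2q}$. The exponents must therefore be multiplied by at least $(d+1)/2$, which is of order $\log n$, even if the level is rescaled by a constant.

The events $\{X_e\le-T\}$ are decreasing functions of independent variables, so all their intersections are positively correlated. Thus a correlation inequality alone does not imply a fractional inequality with an absolute constant.

## 3. Probabilities of symmetric events

From now on $X$ is an arbitrary symmetric $q$-stable vector in $\mathbb R^n$, $0<q\le2$. For $t\in(0,\infty]^n$ put
$$B(t)=\{x:|x_i|\le t_i,\ i\le n\},\qquad\Phi(t)=-\log P(X\in B(t)).$$
The function $\Phi$ is finite, because $X$ is distributed as a multiple of the difference of two independent copies of itself. Each $X_i$ either vanishes or has a density, so the boundary of $B(t)$ is null for the law of $X$.

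We need two properties of $\Phi$. Both pass to pointwise limits, so it is enough to check them for the following approximating vectors.

**Lemma 2.** *The vector $X$ is a limit in distribution of vectors of the form*
$$\sum_{j=1}^Ne^{Y_j}g_jv_j,\qquad v_j\in\mathbb R^n, \tag{7}$$
*where all the variables are independent and the $g_j$ are standard Gaussian. The variables $qY_j$ are standard exponential if $q<2$, and $Y_j=0$ if $q=2$.*

*Proof.* Only the case $q<2$ needs an argument. Approximating the spectral measure by finitely supported measures, we reduce to $X=\sum Z_jv_j$ with independent standard symmetric $q$-stable $Z_j$. The variable $e^{Y_1}g_1$ is symmetric, and
$$P(|e^{Y_1}g_1|>x)=\mathbb E\min(1,|g_1|^qx^{-q})\sim x^{-q}\,\mathbb E|g_1|^q.$$
By the stable limit theorem, normalized sums of its independent copies converge in distribution to $Z_j$. $\square$

The first property is a stable version of (3). The passage from Gaussian vectors to their mixtures follows the idea of [10], with the four functions theorem in place of positive association. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

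**Lemma 3.** *For all $s,t\in(0,\infty]^n$,*
$$\Phi(s\wedge t)+\Phi(s+t)\le\Phi(s)+\Phi(t).$$

*Proof.* For $w\in[0,\infty)^N$ define $T_w:\mathbb R^N\to\mathbb R^n$ by $T_wx=\sum_j\sqrt{w_j}\,x_jv_j$. Let $p_w(t)=P(T_wg\in B(t))$, where $g$ is a standard Gaussian vector. We first show that
$$p_w(s)\,p_{w'}(t)\le p_{w\wedge w'}(s\wedge t)\,p_{w\vee w'}(s+t). \tag{8}$$

Put $T_0=T_{w\wedge w'}$, $T_1=T_{(w-w')_+}$ and $T_2=T_{(w'-w)_+}$. For $\delta>0$ consider the symmetric convex subsets of $\mathbb R^{3N}$
$$K=\{(x,y,z):T_0x+T_1y\in B(s),\ |z|\le\delta\},$$
$$L=\{(x,y,z):T_0x+T_2z\in B(t),\ |y|\le\delta\}.$$
With $\beta=P(|g|\le\delta)$ we have $\gamma(K)=\beta p_w(s)$ and $\gamma(L)=\beta p_{w'}(t)$.

Let $\eta$ be the vector all of whose coordinates equal $\delta\max_{l=1,2}\|T_l\|_{\ell_2\to\ell_\infty}$. On $K\cap L$ we have $|y|\le\delta$, $|z|\le\delta$ and $T_0x\in B((s\wedge t)+\eta)$. On $K+L$ we have $T_0x+T_1y+T_2z\in B(s+t+2\eta)$. Hence (3) gives
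$$\beta^2p_w(s)\,p_{w'}(t)\le\beta^2p_{w\wedge w'}\big((s\wedge t)+\eta\big)\,p_{w\vee w'}(s+t+2\eta).$$
Dividing by $\beta^2$ and letting $\delta\to0$, we get (8).

The four functions theorem [1], [11] says that if non-negative Borel functions satisfy
$$f_1(w)f_2(w')\le f_3(w\wedge w')f_4(w\vee w')$$
for all $w,w'$, then $\int f_1\int f_2\le\int f_3\int f_4$ for every product probability measure. Apply it to (8) and the law of $(e^{2Y_1},\dots,e^{2Y_N})$. This proves the lemma for the vectors (7), and Lemma 2 completes the proof. $\square$

The second property is convexity. For $q=2$ it follows from Prékopa's theorem [18] that marginals of log-concave functions are log-concave. For $q<2$ we must let the variances vary as well. Gaussian Brunn–Minkowski inequalities with varying covariance are studied in [16], and we claim no novelty for this Gaussian step. We prove the case that we need by the method of Cordero-Erausquin, Fradelizi and Maurey [8].

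**Lemma 4.** *The function $\Phi$ is convex on $(0,\infty)^n$.*

*Proof.* The variables $Y_j$ are log-concave. By Lemma 2 and Prékopa's theorem, it suffices to prove that
$$p(t,y)=P\Big(\sum_je^{y_j}g_jv_j\in B(t)\Big) \tag{9}$$
is log-concave in $(t,y)$.

Let $a_1,\dots,a_n\in\mathbb R^N$ be the rows of the matrix with columns $v_j$. Fix a smooth convex function $\psi\ge0$ which vanishes exactly on $(-\infty,0]$ and has bounded first and second derivatives. Put
$$V(t,x)=L\sum_i\big[\psi(\langle a_i,x\rangle-t_i)+\psi(-\langle a_i,x\rangle-t_i)\big],\qquad Q(y,x)=\frac12\sum_je^{-2y_j}x_j^2.$$
Then
$$p(t,y)=\lim_{L\to\infty}(2\pi)^{-N/2}e^{-\sum y_j}\int e^{-V-Q}\,dx.$$
So it is enough to show that $\log\int e^{-V-Q}dx$ has a non-positive second derivative at every point $(t,y)$ and in every direction $(\tau,\eta)$. Rescaling the coordinates $x_j$, we may assume that $y=0$.

Denote derivatives in the direction $(\tau,\eta)$ by dots, and put $W=V+Q$. Let $\mu$ be the probability measure proportional to $e^{-W}dx$. The second derivative in question equals
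$$\operatorname{Var}_\mu(\dot W)-\mathbb E_\mu\ddot W.$$

Let $\mathcal L=\Delta-\langle\nabla W,\nabla\rangle$. The functions $\mathcal Lu$, $u\in C_c^\infty$, are dense among the functions of mean zero in $L_2(\mu)$; see [8]. Since $W$ and $\dot W$ are even in $x$,
$$\operatorname{Var}_\mu(\dot W)=\sup_u\ \mathbb E_\mu\big[2\langle\nabla\dot W,\nabla u\rangle-(\mathcal Lu)^2\big], \tag{10}$$
where $u$ runs over the even functions in $C_c^\infty$.

The partial derivatives of such a function $u$ are odd, so they have mean zero. As $\nabla^2W\ge I$, the measure $\mu$ satisfies the Poincaré inequality with constant $1$ [5]. Integration by parts, followed by this inequality, gives
$$\mathbb E_\mu(\mathcal Lu)^2=\mathbb E_\mu\big[\|\nabla^2u\|_{HS}^2+|\nabla u|^2+\langle\nabla^2V\,\nabla u,\nabla u\rangle\big]\ge\mathbb E_\mu\big[2|\nabla u|^2+\langle\nabla^2V\,\nabla u,\nabla u\rangle\big].$$
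Since $V$ is jointly convex in $(t,x)$,
$$2\langle\nabla\dot V,\nabla u\rangle-\langle\nabla^2V\,\nabla u,\nabla u\rangle\le\ddot V.$$
Also $\dot Q=-\sum\eta_jx_j^2$ and $\ddot Q=2\sum\eta_j^2x_j^2$, so
$$2\langle\nabla\dot Q,\nabla u\rangle-2|\nabla u|^2\le\tfrac12|\nabla\dot Q|^2=\ddot Q.$$
Substituting these three estimates in (10), we get $\operatorname{Var}_\mu(\dot W)\le\mathbb E_\mu\ddot W$. $\square$

We can now prove the main result.

**Theorem 1.** *Let $X$ be a symmetric $q$-stable vector in $\mathbb R^n$, $0<q\le2$. Let $0<\varepsilon\le1$ and $\kappa=\log(9/\varepsilon)$. There exist independent non-negative random variables $\xi_1,\dots,\xi_n$ such that, for every $t>0$ and every $S$,*
$$P(M_S\le t)\le P\big(\max_{i\in S}\xi_i\le t\big),\qquad P\big(M\le(1+\varepsilon)t\big)=P\big(\max_{i\le n}\xi_i\le t\big)^{\kappa}.$$

*Proof.* For $\rho>0$ put
$$\varphi_S(\rho)=-\log P(M_S\le\rho),\qquad\varphi(\rho)=-\log P(M\le\rho)=\Phi(\rho,\dots,\rho).$$
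By Lemma 4, $\Phi$ has subgradients at $(\rho,\dots,\rho)$. Let $-b(\rho)$ be the one of least norm; it is a Borel function of $\rho$. Since $\Phi$ is non-increasing, $b_i(\rho)\ge0$. The number $-\sum_ib_i(\rho)$ is a subgradient at $\rho$ of the convex function $\varphi$, and $\varphi(\infty)=0$. Therefore
$$\sum_{i=1}^n\int_r^\infty b_i(\rho)\,d\rho=\varphi(r),\qquad r>0. \tag{11}$$

Fix $S$ and write $b_S=\sum_{i\in S}b_i$. Let $0<\sigma<\rho$, and let $z$ be the vector equal to $\sigma$ on $S$ and to $\rho$ elsewhere. By the definition of a subgradient,
$$(\rho-\sigma)\,b_S(\rho)\le\Phi(z)-\varphi(\rho). \tag{12}$$
Now apply Lemma 3 to $(\rho,\dots,\rho)$ and the vector equal to $\sigma$ on $S$ and to $\infty$ elsewhere. Their minimum is $z$. Their sum equals $\sigma+\rho$ on $S$ and $\infty$ elsewhere. Hence
$$\Phi(z)-\varphi(\rho)\le\varphi_S(\sigma)-\varphi_S(\sigma+\rho). \tag{13}$$
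Together, (12) and (13) bound $b_S$ in terms of the coordinates in $S$ alone:
$$b_S(\rho)\le\frac{\varphi_S(\sigma)-\varphi_S(\sigma+\rho)}{\rho-\sigma}. \tag{14}$$

For $(1+\varepsilon)t\le\rho\le2t$ use (14) with $\sigma=t$. This gives
$$\int_{(1+\varepsilon)t}^{2t}b_S(\rho)\,d\rho\le\varphi_S(t)\log(1/\varepsilon).$$
For $\rho\ge2t$ use (14) with $\sigma=\rho/2$. The integral telescopes, and since $\varphi_S$ is non-negative and non-increasing,
$$\int_{2t}^\infty b_S(\rho)\,d\rho\le2\int_t^\infty\big(\varphi_S(\sigma)-\varphi_S(3\sigma)\big)\frac{d\sigma}\sigma\le2\int_t^{3t}\varphi_S(\sigma)\frac{d\sigma}\sigma\le\varphi_S(t)\log9.$$
Adding the two estimates, we get
$$\sum_{i\in S}\int_{(1+\varepsilon)t}^\infty b_i(\rho)\,d\rho\le\kappa\,\varphi_S(t). \tag{15}$$

Let $\xi_1,\dots,\xi_n\ge0$ be independent, with
$$P(\xi_i\le t)=\exp\Big(-\frac1\kappa\int_{(1+\varepsilon)t}^\infty b_i(\rho)\,d\rho\Big),\qquad t>0.$$
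The right-hand side is continuous, non-decreasing and tends to $1$ at infinity. So it defines a distribution on $[0,\infty)$, possibly with an atom at zero. The two assertions of the theorem are now (15) and (11). $\square$

**Corollary 1.** *Inequality (2) holds for every symmetric $q$-stable vector, every fractional cover, every $t>0$ and every $0<\varepsilon\le1$.*

*Proof.* Put $p_i=P(\xi_i\le t)\le1$. Then
$$P\big(M\le(1+\varepsilon)t\big)=\prod_ip_i^\kappa\ge\prod_S\Big(\prod_{i\in S}p_i\Big)^{\kappa c_S}\ge\prod_SP(M_S\le t)^{\kappa c_S}.\qquad\square$$

The exponent can be improved if Lemma 4 is replaced by the logarithmic Brunn–Minkowski inequality, conjectured in [3] and proved in the preprint [17]. It states that, for origin-symmetric convex bodies $K,L$ with support functions $h_K,h_L$ and for $0<\alpha<1$,
$$\operatorname{vol}\{x:\langle x,\theta\rangle\le h_K(\theta)^{1-\alpha}h_L(\theta)^\alpha\ \text{for all }\theta\}\ge\operatorname{vol}(K)^{1-\alpha}\operatorname{vol}(L)^\alpha. \tag{16}$$

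**Theorem 2** (using (16))**.** *For every $\lambda>1$, Theorem 1 remains true with $1+\varepsilon$ replaced by $\lambda$ and with $\kappa=\log(\lambda+1)/\log\lambda$. In particular, for every symmetric $q$-stable vector and every fractional cover,*
$$P(M\le\lambda t)\ge\prod_SP(M_S\le t)^{c_S\log(\lambda+1)/\log\lambda}.$$

*Proof.* By (16), the volume $v(u,r)$ of the polytope
$$\{x\in\mathbb R^N:\ |\langle a_i,x\rangle|\le e^{u_i}\ (i\le n),\ \ |x_j|\le e^{r_j}\ (j\le N)\}$$
is log-concave in $(u,r)$. We pass from volume to the probabilities (9) by a transfer argument of the kind used by Saroglou [21]. Since
$$e^{-x^2/2}=\int_{e^r\ge|x|}\exp(2r-e^{2r}/2)\,dr,$$
we have
$$p(e^u,y)=(2\pi)^{-N/2}e^{-\sum y_j}\int_{\mathbb R^N}v(u,y+r)\prod_j\exp(2r_j-e^{2r_j}/2)\,dr.$$
By Prékopa's theorem and Lemma 2, the function $u\mapsto\Phi(e^{u_1},\dots,e^{u_n})$ is convex.

Keep the notation of the proof of Theorem 1. As a function of $\log(\rho/\sigma)$, the difference $\Phi(z)-\varphi(\rho)$ is now convex and vanishes at zero. By (12), its right derivative at zero is at least $\rho\,b_S(\rho)$. So (13) with $\sigma=\rho/\lambda$ gives
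$$\rho\,b_S(\rho)\log\lambda\le\varphi_S(\sigma)-\varphi_S\big((\lambda+1)\sigma\big).$$
Integrating with respect to $d\rho/\rho=d\sigma/\sigma$, we get
$$\log\lambda\int_{\lambda t}^\infty b_S(\rho)\,d\rho\le\int_t^{(\lambda+1)t}\varphi_S(\sigma)\frac{d\sigma}\sigma\le\varphi_S(t)\log(\lambda+1).$$
This replaces (15), and the rest of the argument is unchanged. $\square$

Next we state (2) for convex sets, together with two cases where no dilation is needed.

**Corollary 2.** *Let $\mu$ be a symmetric $q$-stable measure on $\mathbb R^d$, let $K_1,\dots,K_m$ be closed origin-symmetric convex sets, and let $(c_S)$ be a fractional cover of $\{1,\dots,m\}$. Then*
$$\mu\Big(\lambda\bigcap_{i\le m}K_i\Big)\ge\prod_S\mu\Big(\bigcap_{i\in S}K_i\Big)^{\kappa c_S}$$
*in each of the following cases:*

*(a) $\lambda=1+\varepsilon$ and $\kappa=\log(9/\varepsilon)$, where $0<\varepsilon\le1$;*

*(b) $\lambda=1$ and $\kappa=2\log(18d)$;*

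*(c) $q<1$, $\lambda=1$ and $\kappa=2\log(9/\varepsilon_q)$, where $\varepsilon_q=\min(1,\,2^{1/q-1}-1)$.*

*Proof.* Each $K_i$ is a countable intersection of slabs $\{|\langle a,x\rangle|\le1\}$. By monotone convergence we may assume that there are finitely many slabs. Let $Z$ have law $\mu$, and let $X$ be the vector of all the corresponding variables $\langle a,Z\rangle$, listed separately for each $K_i$. The given cover induces a fractional cover of the coordinates of $X$, and (a) is Corollary 1.

Put $F=\sum_Sc_S\varphi_S(1)$. In cases (b) and (c) we must show that $\varphi(1)\le\kappa F$.

(b) The measure $\mu$ is a mixture of centered Gaussian measures on $\mathbb R^d$. Hence $\mu(rK)\le r^d\mu(K)$ for $r\ge1$. If $\varphi(1)\ge1$, take $\varepsilon=1/(2d)$ in (a) to get
$$\varphi(1)\le\varphi(1+\varepsilon)+\tfrac12\le F\log(18d)+\tfrac12\varphi(1).$$
If $\varphi(1)\le1$, use the pointwise bound $\mathbf 1_{\{M>1\}}\le\sum_Sc_S\mathbf 1_{\{M_S>1\}}$. It gives
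$$\tfrac12\varphi(1)\le1-e^{-\varphi(1)}\le\sum_Sc_S\big(1-e^{-\varphi_S(1)}\big)\le F.$$

(c) The vector $X$ is distributed as $2^{-1/q}(X'+X'')$, where $X',X''$ are independent copies of $X$. Since $2^{1-1/q}(1+\varepsilon_q)\le1$, we have $P(M\le1)\ge P(M\le1+\varepsilon_q)^2$. Now apply (a). $\square$

Finally, consider stationary random fields. The correlation inequality compares a large cube with a finite set $A$ without loss when translates of $A$ tile the lattice. Fractional covers remove the restriction on the shape of $A$.

**Corollary 3.** *Let $(X_x)_{x\in\mathbb Z^d}$ be a stationary symmetric $q$-stable field. Put $\Lambda_L=\{1,\dots,L\}^d$ and*
$$\theta(t)=\limsup_{L\to\infty}\ -L^{-d}\log P\big(\max_{x\in\Lambda_L}|X_x|\le t\big).$$
*Then, for every finite non-empty $A\subset\mathbb Z^d$ and every $t>0$,*
$$P\big(\max_{x\in A}|X_x|\le t\big)\le\exp\big(-|A|\,\theta(2t)/\log9\big).$$
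*If the field is Gaussian with non-negative covariances, and $\theta_+$ is defined in the same way without absolute values, then for every real $t$*
$$P\big(\max_{x\in A}X_x\le t\big)\le\exp\big(-|A|\,\theta_+(t)\big).$$

*Proof.* The sets $(A+x)\cap\Lambda_L$, $x\in\Lambda_L-A$, each with weight $1/|A|$, form a fractional cover of $\Lambda_L$. By stationarity, the probability corresponding to each of them is at least the one corresponding to $A$. Corollary 1 with $\varepsilon=1$ gives
$$\varphi_{\Lambda_L}(2t)\le\log9\cdot\frac{|\Lambda_L-A|}{|A|}\,\varphi_A(t).$$
Divide by $L^d$ and note that $|\Lambda_L-A|/L^d\to1$. The second assertion follows in the same way from Proposition 1. $\square$
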